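\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\GED{\operatorname{GED}}
\def\P{\operatorname{P}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\eps{\varepsilon}
\def\Rem{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Optimal truncation of the distributional expansions\\ of powered general error extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.} Let $M_{n,r}$ be the $r$th largest of $n$ independent general error variables with shape $v>0$, where $r$ is fixed. With Hall's normalizing constants, or analytic corrections of them, the distribution of $|M_{n,r}|^p$ has an expansion in powers of $1/L$, where $L\sim\log n$. We ask how accurate it can be in the uniform distance when any number of terms is allowed. The answer depends on an explicit function $\kappa(p/v)\in(0,1]$, which equals one exactly when $v/2\le p\le 2v$. If $r\kappa\ge1$, about $\log n$ terms give an error of at most $n^{-1+o(1)}$. This exponent is optimal, except possibly when $p=v$ and $1/v$ is an integer. If $r\kappa<1$, the least error has exact order $n^{-r\kappa}(\log n)^{r\kappa(1-1/v)-1/2}$. Thus the expansion for the $p$th power of a normal maximum reaches accuracy $n^{-1+o(1)}$ if and only if $1\le p\le4$. The series diverges everywhere unless $1/v$ is an integer. With Hall's constants, its Borel sum has error $O(1/n)$ for every $p>0$.
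\end{quote}

\section{Introduction}

For $v>0$, the general error distribution $\GED(v)$ is the law $G_v$ with density
\[
G_v'(t)=\frac{v\exp(-\frac12|t/\lambda|^v)}{\lambda2^{1+1/v}\Gamma(1/v)},\qquad
\lambda^2=\frac{2^{-2/v}\Gamma(1/v)}{\Gamma(3/v)}.
\]
The choices $v=2$ and $v=1$ give the normal and Laplace laws. Write $M_{n,r}$ for the $r$th largest of $n$ independent observations from $G_v$. For fixed $r\ge1$ and $p>0$, the linearly normalized power $|M_{n,r}|^p$ has the limit distribution
\[
\Lambda_r(x)=Q(e^{-x}),\qquad Q(t)=e^{-t}\sum_{j=0}^{r-1}\frac{t^j}{j!}.
\]
In particular $\Lambda=\Lambda_1$ is the Gumbel law.

This convergence is very slow. For normal maxima, Hall (1979) proved that the best rate is $1/\log n$, and Nair (1981) obtained correction terms; see Ma and Tian (2025) for exact constants in several distances. Hall (1980) found that squaring improves the rate to $1/(\log n)^2$, and Zhou and Ling (2016) added a further term. For $\GED(v)$ maxima, rates and expansions are due to Peng et al. (2010) and Jia and Li (2014). Our starting point is Lu and Peng (2019), who computed two nonvanishing corrections for $|M_{n,r}|^p$ and showed that Hall's improvement occurs at $p=v$. All these results use a fixed number of terms and, apart from the case $p=v=1$, leave a logarithmic error. Polynomial rates are available from accompanying laws, which retain the parent tail in the approximation; see Piterbarg and Scherbakova (2020).

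The purpose of computing more terms is to obtain a better approximation, so one would like to know where this process ends. Does the full series converge? How small can its uniform error be made, and how does this depend on the power and on the normalizing constants? We answer these questions here. Truncating a divergent series near its least term is a classical idea (Olver, 1974). The difficulty is uniformity in $x$, because the $k$th coefficient can be exponentially larger at points $x$ of order $k$ than at any fixed point. This is what produces the thresholds $p=v/2$ and $p=2v$.

Put $a=1/v$ and $\beta=p/v$. Let $L=L_n\sim\log n$ be the large solution of
\begin{equation}\label{L}
2\Gamma(a)L^{1-a}e^L=n,
\end{equation}
and let $b_n=(2\lambda^vL)^{1/v}$. The constants of Hall (1980), as extended by Lu and Peng (2019), are
\begin{equation}\label{hall}
c_n=\beta b_n^p/L,\qquad d_n=b_n^p.
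\end{equation}
More generally, we allow
\begin{equation}\label{adm}
\tilde c_n=c_n\Big(1+\frac{\mu(1/L)}L\Big),\qquad \tilde d_n=d_n+c_n\frac{\nu(1/L)}L,
\end{equation}
where $\mu$ and $\nu$ are fixed functions, real analytic at $0$. The improved constants of those two papers for $p=v$ correspond to $\mu=\nu=a-1$. We study
\[
P_n(x)=\P\big(|M_{n,r}|^p\le\tilde c_nx+\tilde d_n\big).
\]

To write down its full expansion, set
\[
y(z)=(1+\beta z)^{1/\beta},\qquad g(z)=\frac{y(z)-1}{z},\qquad e_m=(a-1)(a-2)\cdots(a-m),
\]
with principal branches, $g(0)=1$ and $e_0=1$. Let
\begin{equation}\label{YU}
\tilde x=x+\eps\{x\mu(\eps)+\nu(\eps)\},\qquad Y=y(\eps\tilde x),\qquad U=Y^{a-1}e^{-(Y-1)/\eps}.
\end{equation}
The coefficients $A_k$ are defined by the identity of formal power series
\begin{equation}\label{series}
Q\Big(U\sum_{m\ge0}e_m(\eps/Y)^m\Big)=\sum_{k\ge0}A_k(x)\eps^k,
\end{equation}
and the expansion of $P_n$ is obtained by putting $\eps=1/L$. Here $A_0=\Lambda_r$, and each $A_k(x)$ is $\Lambda(x)$ times a polynomial in $x$ and $e^{-x}$. For the constants \eqref{hall},
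\[
A_1(x)=\Lambda_r'(x)\big\{\tfrac12(1-\beta)x^2-(a-1)(x+1)\big\}
\]
is the first correction of Lu and Peng (2019).

The theorems are stated in Section \ref{sec2}. Section \ref{sec3} contains six lemmas, followed by the proofs of the theorems.

\section{Main results}\label{sec2}

For $K\ge1$, the $K$-term approximation and its error are
\[
S_K(x)=\sum_{k=0}^{K-1}A_k(x)L^{-k},\qquad \Delta_n(K)=\sup_{x\in\mathbb R}|P_n(x)-S_K(x)|.
\]
Let $\vartheta=\pi\beta/(2|1-\beta|)$, with $\vartheta=\infty$ if $\beta=1$. When $\beta\ne1$, put
\[
f(t)=\frac{1-t\cos\vartheta+\operatorname{sgn}(1-\beta)\,t^{1/\beta}\sin\vartheta}{\sqrt{1-2t\cos\vartheta+t^2}};
\]
this function is only used when $\vartheta\le\pi$. Define
\begin{equation}\label{kappa}
\kappa=\kappa(\beta)=\begin{cases}1,&1/2\le\beta\le2,\\ \min_{t>0}f(t),&\text{otherwise},\end{cases}
\qquad\qquad \gamma=\min\{1,r\kappa\}.
\end{equation}
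Lemma \ref{geom} shows that the minimum of $f$ exists and lies in $(0,1)$ when $\beta\notin[1/2,2]$. We write $u\asymp u'$ if $u/u'$ eventually stays between two positive constants. Constants may depend on $v,p,r,\mu$ and $\nu$.

\begin{theorem}\label{thm1}
Fix $v,p>0$, an integer $r\ge1$, and normalizing constants of the form \eqref{adm}.
\begin{itemize}
\item[(i)] If $r\kappa\ge1$, then
\[
\Delta_n(\lfloor L\rfloor)\le n^{-1+o(1)}.
\]
For the constants \eqref{hall}, the bound is $O((\log n)^C/n)$ for some $C$. Unless $p=v$ and $1/v$ is an integer, we also have $\inf_{K\ge1}\Delta_n(K)\ge c/n$ for some $c>0$ and all large $n$.
\item[(ii)] If $r\kappa<1$, then $\sup_x|A_k(x)|\asymp(k-1)!\,(r\kappa)^{-k}$, and
\[
\inf_{K\ge1}\Delta_n(K)\asymp\Delta_n(\lfloor r\kappa L\rfloor)\asymp n^{-r\kappa}(\log n)^{r\kappa(1-1/v)-1/2}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Fix $v,p>0$ and an integer $r\ge1$.
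\begin{itemize}
\item[(i)] If $1/v$ is not an integer, then for any constants \eqref{adm} and each fixed $x$,
\[
A_k(x)\sim\frac{\Lambda(x)e^{-(r-1)x}}{(r-1)!}\cdot\frac{(-1)^{k+1}k!\,k^{-1/v}}{\Gamma(1-1/v)},\qquad k\to\infty.
\]
Hence the expansion diverges for every $x$ and every $L$.
\item[(ii)] For the constants \eqref{hall}, the series $\mathcal B_x(t)=\sum_kA_k(x)t^k/k!$ converges near $t=0$ and continues analytically along $(0,\infty)$. Uniformly over all $x$ with $c_nx+d_n>0$,
\[
P_n(x)=L\int_0^\infty e^{-Lt}\mathcal B_x(t)\,dt+O(n^{-1}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
For maxima, some truncation has error at most $n^{-1+o(1)}$ if and only if $v/2\le p\le2v$. The ordinary normal maximum is an endpoint of this range. Numerically, $\kappa(1/4)\approx0.962$, $\kappa(3)\approx0.539$ and $\kappa(4)\approx0.363$. So for sixth powers of normal extremes, the best exponent is about $0.539$ for the largest observation and is $1$ for the second largest. The corrections $\mu$ and $\nu$ can change the rate of convergence to $\Lambda_r$, but they leave these exponents unchanged.
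\end{remark}

\begin{remark}
The proofs never use the relation $a=1/v$. They apply to any parent with tail $\pi_0\Gamma(a,(t/\sigma)^v)/\Gamma(a)$ for $t>0$, where $a,\sigma,v>0$, $0<\pi_0\le1$, and $\Gamma(a,\cdot)$ is the upper incomplete gamma function. One replaces the factor $2$ in \eqref{L} by $1/\pi_0$, takes $b_n=\sigma L^{1/v}$, and reads $a$ for $1/v$ in the theorems, keeping $\beta=p/v$. This covers the gamma, Weibull, chi and Maxwell laws, with the same function $\kappa$.
\end{remark}

\section{The proofs}\label{sec3}

The letters $c,C$ denote positive constants that may change from line to line. If $V(\eta)$ has the asymptotic series $\sum V_j\eta^j$, we write $[\eta^j]V=V_j$ and $\Rem_mV=V-\sum_{j<m}V_j\eta^j$. With $Y$ and $U$ as in \eqref{YU}, put
\[
E(\eta)=\int_0^\infty e^{-s}(1+\eta s)^{a-1}ds,\qquad T=U\,E(\eps/Y),\qquad H(x,\eps)=Q(T).
\]
We abbreviate $H(x,1/L)$ to $H(x)$, and set $H(x)=0$ if $1+\beta\tilde x/L\le0$.

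\begin{lemma}\label{poisson}
We have $\sup_x|P_n(x)-H(x)|=O(1/n)$. For fixed $x$,
\begin{equation}\label{binom}
P_n(x)-H(x)=Q'(e^{-x})\frac{e^{-x}(e^{-x}-r+1)}{2n}+o(1/n).
\end{equation}
Moreover,
\begin{equation}\label{TJ}
T=E(\eps)-J,\qquad J=\int_0^{\tilde x}y(\eps t)^{a-\beta}e^{-tg(\eps t)}\,dt,
\end{equation}
and for fixed $x$ the function $J$ is analytic at $\eps=0$.
\end{lemma}

\begin{proof}
For $t>0$ we have $1-G_v(t)=\Gamma(a,t^v/(2\lambda^v))/(2\Gamma(a))$, and $\Gamma(a,w)=w^{a-1}e^{-w}E(1/w)$. So, by \eqref{L},
\[
n\{1-G_v((\tilde c_nx+\tilde d_n)^{1/p})\}=L^{1-a}e^L\Gamma(a,LY)=T\qquad(\eps=1/L).
\]
Differentiation in $\tilde x$ gives \eqref{TJ}. Since $\P(M_{n,r}\le0)=O(n^{r-1}2^{-n})$, we may replace $P_n(x)$ by $\sum_{j<r}\binom nj(T/n)^j(1-T/n)^{n-j}$.

For $T\le\sqrt n$, the $j$th term is $e^{-T}T^j\{1+O((1+T^2)/n)\}/j!$. For $T>\sqrt n$, both the sum and $Q(T)$ are $o(1/n)$ by monotonicity. This proves the uniform bound. For bounded $T$, the factor in braces is $1+(j-(j-T)^2)/(2n)+O(n^{-2})$. The resulting correction is $-T^2Q''(T)/(2n)$, which gives \eqref{binom}.
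\end{proof}

Put $\omega_m=m!(m+1)^{-a}$. If $a$ is not an integer, then
\begin{equation}\label{em}
e_m=(-1)^m\frac{\Gamma(m+1-a)}{\Gamma(1-a)}\sim\frac{(-1)^m\omega_m}{\Gamma(1-a)}.
\end{equation}
Otherwise $e_m=0$ for $m\ge a$. Taylor's formula gives, for $m\ge1$,
\begin{equation}\label{Erem}
\Rem_mE(\eta)=\frac{e_m\eta^m}{(m-1)!}\int_0^\infty s^me^{-s}\int_0^1(1-t)^{m-1}(1+ts\eta)^{a-1-m}\,dt\,ds.
\end{equation}
Hence $|\Rem_mE(\eta)|\le C\omega_m|\eta|^m$ on bounded subsets of $\Re\eta>0$. The next lemma is a version, with remainders, of the argument of Bender (1975) for composing divergent series.

\begin{lemma}\label{comp}
Suppose that $|\Rem_mV(\eta)|\le B\omega_m|\eta|^m$ for all $m\ge1$, on a set having $0$ as a limit point. Let $\phi$ be entire, with $|\phi^{(j)}|/j!\le M_0B^j$ for $j\ge1$ on all the segments $[V_0,V(\eta)]$. Then
\[
|\Rem_m\phi(V)-\phi'(V_0)\Rem_mV|\le CM_0\,\omega_m|\eta|^m/m,\qquad m\ge1,
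\]
where $C$ depends only on $a$ and $B$.
\end{lemma}

\begin{proof}
The case $m=1$ is immediate. The function $u=(V-V_0)/\eta$ satisfies $|\Rem_mu|\le B\omega_{m+1}|\eta|^m$ and $|u_m|\le B\omega_{m+1}$ for $m\ge0$. We have
\[
\Rem_m(uw)=\sum_{i<m}u_i\eta^i\,\Rem_{m-i}w+w\,\Rem_mu,\qquad \sum_{i=0}^m\omega_{i+1}\omega_{m-i+1}\le4\omega_{m+1}.
\]
By induction, $|\Rem_mu^j|\le(4B)^j\omega_{m+1}|\eta|^m$. For $m\ge2$, expand $\phi(V_0+\eta u)$ by Taylor's formula with remainder of order $m$. The expression to be estimated is then at most
\[
M_0|\eta|^m\sum_{j=2}^m(4B^2)^j\omega_{m-j+1}.
\]
The result follows because $\omega_{m-j+1}/\omega_m\le j^a/\{m(j-1)!\}$.
\end{proof}

Let $F_l(u)=[\eta^l]Q(uE(\eta))$. Apply Lemma \ref{comp} to $V=E$ and $\phi(\zeta)=Q(u\zeta)$, using Cauchy's estimates in $|\zeta-1|\le1/2$. For all $l\ge0$, all $K\ge1$ and some $\eta_0>0$, we get
\begin{align}
|F_l(u)|&\le Cl!\,e^{-c|u|}&&\text{if }|u|\le2\text{ or }|\arg u|\le\pi/6,\label{Fa}\\
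|F_l(u)-\mathbf 1_{\{l=0\}}|&\le Cl!\,|u|^r&&\text{if }|u|\le1,\label{Fb}\\
|\Rem_KQ(uE(\eta))|&\le CK!\,\eta^Ke^{-cu}&&\text{if }u>0,\ 0<\eta\le\eta_0.\label{Fc}
\end{align}

For large $x$ we shall use Cauchy integrals in the variable $z=\eps x$. Their size is governed by $\Phi(z)=|z|\Re g(z)$, since
\begin{equation}\label{supx}
\sup_{x>0}\big|(x/z)^ke^{-rxg(z)}\big|=\Big(\frac{k}{er\Phi(z)}\Big)^k\qquad\text{if }\Phi(z)>0.
\end{equation}
As $\Phi(\bar z)=\Phi(z)$, the function $\Phi$ extends across the cut $(-\infty,-1/\beta]$ and is locally H\"older continuous on $\mathbb C$. Define
\[
\Omega=\{z\ne-1/\beta:\ |\arg(1+\beta z)|<\min(\vartheta,\pi)\},\qquad D_\rho=\{z\in\Omega:\Phi(z)<\rho\}.
\]
The sector $\Omega$ is star-shaped about $0$.

\begin{lemma}\label{geom}
\begin{itemize}
\item[(i)] In $\Omega$, the function $\Phi$ increases strictly along rays from $0$, and $\Re g$ has a positive lower bound on bounded sets. Also $\min_{\partial\Omega}\Phi=\kappa>0$, and $D_\kappa$ is bounded.
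\item[(ii)] If $\beta\notin[1/2,2]$, then $\kappa<1$. The minimum on $\partial\Omega$ is attained only at two nonreal points $z_*,\bar z_*$, and is nondegenerate there. Further,
\begin{equation}\label{saddle}
z_*g'(z_*)=-\Re g(z_*),\qquad \Im g(z_*)\ne0.
\end{equation}
For $\rho>\kappa$ close to $\kappa$, the domain $D_\rho$ is bounded, has piecewise smooth boundary, and its closure avoids the cut.
\item[(iii)] For every $z\in\Omega$ we have $|y(z)|\ge1-\Phi(z)/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry take $z=se^{i\psi}$ with $0\le\psi\le\pi$. Put $q=1/\beta$ and $\varphi=\arg(1+\beta z)$. From $\Phi=\Re\{(y-1)e^{-i\psi}\}$ we obtain
\begin{equation}\label{polar}
\partial_s\Phi=\Re y'=|y'|\cos((q-1)\varphi),\qquad \partial_\psi\Phi=-s\Im(y'-g).
\end{equation}
Since $\vartheta=\pi/(2|q-1|)$, the first derivative is positive in $\Omega$. Together with $g(0)=1$, this proves the first sentence of (i).

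\emph{The boundary values.} If $2/3\le\beta\le2$, then $\partial\Omega$ is the cut, where $\Phi=1-|y|\cos(q\pi)\ge1$. If $\vartheta\le\pi$, substitution shows that $\Phi=f(t)$ at the boundary point with $1+\beta z=te^{i\vartheta}$. For $1/2\le\beta<2/3$ we have $\cos\vartheta\le0$ and $1<q\le2$. The squared numerator of $f$ then exceeds its squared denominator by
\[
2(1-t\cos\vartheta)t^q\sin\vartheta+(t^{2q}-t^2)\sin^2\vartheta\ge0,
\]
because $t^2\le\max(t^q,t^{2q})$. Since $\Phi(-1/\beta)=1$, the boundary minimum is $1$ for all $\beta\in[1/2,2]$.

Now let $\beta\notin[1/2,2]$, so that $0<\vartheta<\pi$. Differentiation gives
\[
f'(t)=\frac{t\sin\vartheta\,\{N(t)-\sin\vartheta\}}{(1-2t\cos\vartheta+t^2)^{3/2}},
\]
where
\begin{align*}
N(t)&=\operatorname{sgn}(q-1)\{qt^{q-2}-(2q-1)t^{q-1}\cos\vartheta+(q-1)t^q\},\\
N'(t)&=\operatorname{sgn}(q-1)\,t^{q-3}\{q(q-2)-(2q-1)(q-1)t\cos\vartheta+q(q-1)t^2\}.
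\end{align*}
We claim that the last quadratic has negative discriminant, that is,
\begin{equation}\label{disc}
(2q-1)^2(q-1)^2\cos^2\vartheta<4q^2(q-1)(q-2).
\end{equation}
If $q<1/2$, then $|\cos\vartheta|\le\pi q/(2(1-q))$. The left side is at most $\pi^2q^2/4$, and the right side exceeds $3q^2$. If $q>2$, put $m=1/(q-1)\in(0,1)$. Then \eqref{disc} is equivalent to
\[
\frac{\sin^2(\pi m/2)}{m^2}>1+\frac{1-m^2}{(2+m)^2}.
\]
This follows from
\[
\frac{\sin(\pi m/2)}m=\prod_{j\ge1}\frac{4j^2-m^2}{4j^2-1}\ge1+\frac{1-m^2}3.
\]
Thus $N'>0$. Also $N(0+)\le0$ and $N(\infty)=\infty$. So $f$ decreases from $f(0)=1$ to a unique nondegenerate minimum $\kappa<1$, and then increases. The minimum is positive by radial monotonicity.

At the minimizing point $z_*$, both the radial derivative of $\Phi$ and its derivative along $\partial\Omega$ vanish. These directions are independent. By \eqref{polar}, $y'(z_*)$ is purely imaginary and $\Im g(z_*)=\Im y'(z_*)\ne0$. Since $zg'=y'-g$, we get \eqref{saddle}.

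\emph{Boundedness.} Write $\Phi=|y|\cos(q\varphi-\psi)-\cos\psi$ on the arc $|1+\beta z|=t$. As $t\to\infty$, we have $\psi-\varphi\to0$ and $d\psi/d\varphi\to1$ uniformly. If $\vartheta>\pi$, then $\Phi\to\infty$ on the whole arc. If $\vartheta\le\pi$, the same holds for $\varphi\le\vartheta/2$, while for $\vartheta/2\le\varphi\le\vartheta$,
\[
\partial_\varphi\Phi=-|y|\{(q-1)\sin((q-1)\varphi)+o(1)\}<0,
\]
so that $\Phi\ge f(t)$ there. Hence $D_\kappa$ is bounded.

In case (ii), $D_\rho$ is likewise bounded for $\kappa<\rho<\min\{1,f(\infty)\}$. Its closure avoids $-1/\beta$, and hence the cut. Its boundary consists of two segments of $\partial\Omega$ and of arcs of $\{\Phi=\rho\}$. These arcs are smooth by \eqref{polar}, and meet the segments transversally because $f'\ne0$ there. This completes (i) and (ii).

\emph{Proof of (iii).} For real $z$ we have $\Phi=|y-1|$, and the claim is clear. Otherwise put $\chi=\pi-\psi$. Along the ray, $\varphi$ increases, $0<\chi+\varphi<\pi$, and
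\[
\partial_s(\Phi+\kappa|y|)=|y'|\{\cos((q-1)\varphi)-\kappa\cos(\chi+\varphi)\}.
\]
If $q\le2$, the expression in braces is nonnegative. If $q>2$ and it is nonpositive at some point, then $\chi+\varphi\le(q-1)\varphi<\pi/2$ there. Its derivative in $\varphi$ is then negative. So in all cases the only possible sign change is from positive to negative, and $\Phi+\kappa|y|$ is bounded below by the smaller of its values at the ends of the ray in $\Omega$. It equals $\kappa$ at $0$, is at least $\kappa$ on $\partial\Omega$, and tends to infinity on an unbounded ray.
\end{proof}

In the next two lemmas, $L$ is a large real parameter and
\begin{equation}\label{range}
\delta L\le K\le ML,
\end{equation}
where $0<\delta<M$ are arbitrary but fixed. Put $B_l(x,\eps)=F_l(U)Y^{-l}$. For $0\le l<K$ we always write $k=K-l$, and set
\[
W_l(x)=\big|[\eps^k]B_l\big|+L^k\big|\Rem_kB_l(x,1/L)\big|.
\]
By \eqref{series}, \eqref{Fa} and \eqref{Fc}, uniformly for $x\ge-3\log L$,
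\begin{equation}\label{decomp}
A_K=\sum_{l<K}[\eps^k]B_l+O(K!),\qquad L^K(H-S_K)=\sum_{l<K}L^k\Rem_kB_l+O(K!).
\end{equation}
For the second formula we used that $Y^{-K}e^{-cU}$ is bounded at $\eps=1/L$. Indeed, $Y\ge1$ for $x\ge1$, while $Y^{-K}\le e^{C(1+|x|)}$ and $U\asymp e^{-x}$ for $-3\log L\le x\le1$.

\begin{lemma}\label{upper}
Uniformly under \eqref{range},
\begin{equation}\label{up}
\sup_x\{|A_K(x)|+L^K|H(x)-S_K(x)|\}\le\Theta K!\,\gamma^{-K},
\end{equation}
where $\Theta=e^{o(L)}$. If $\mu=\nu=0$, one can take $\Theta=L^C$. The supremum over $x\le\sqrt L$ is at most $e^{o(L)}K!$, and
\begin{equation}\label{Wl}
W_l(x)\le\Theta K!\,(r\kappa)^{-k}\qquad(x\ge\sqrt L).
\end{equation}
\end{lemma}

\begin{proof}
Let $w=1+x$ for $x\ge0$ and $w=1+x^2$ for $x<0$. Choose $c_0>0$ small. For complex $\eps$ with $|\eps|w\le2c_0$, we have $\log Y=O(|\eps|w)$. In the same disc, $|U|\le2$ if $x\ge0$, and $U=\exp(-x+O(|\eps|w))$ if $x<0$. So \eqref{Fa} gives
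\begin{equation}\label{Bsmall}
|B_l(x,\eps)|\le Cl!\exp(Cl|\eps|w-ce^{-x}).
\end{equation}

\emph{The range $x<-3\log L$.} Cauchy's estimate on $|\eps|=c_0/w$ gives
\[
|A_j(x)|\le C\{C(j+1)w\}^j\exp(-ce^{-x})\le e^{-L^2},\qquad 0\le j\le K.
\]
By monotonicity, $H(x)\le H(-3\log L)\le e^{-L^2}$. This range is therefore negligible.

\emph{The range $-3\log L\le x\le\sqrt L$.} Use \eqref{Bsmall} on the circle $|\eps|=2/L+c_0k/(Kw)$. Since $l!K^k\le e^kK!$ and $(Cw/k)^k\le e^{Cw}$,
\begin{equation}\label{middle}
W_l(x)\le Cl!\,e^{C(w+k)-ce^{-x}}\Big(\frac{Kw}{c_0k}\Big)^k\le CK!\exp(Cw-ce^{-x}).
\end{equation}
This is at most $e^{o(L)}K!$. For any fixed $C_1$, it is at most $L^CK!$ when $x\le C_1\log L$.

\emph{Large $x$.} If $\mu=\nu=0$, let $h=1/K$ and $x\ge C_1\log L$, with $C_1$ large. Otherwise fix a small $h>0$ and let $x\ge\sqrt L$; constants may then depend on $h$. Put
\[
\rho=(1-h)\kappa k/K,\qquad z_0=x/L.
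\]
Take a grid of squares of side $K^{-C}$ having $z_0$ as the centre of a square. Let $\mathcal D$ be the union of the closed squares that meet the compact set $\overline{D_\rho}\subset\Omega$. By H\"older continuity and Lemma \ref{geom}(i), if $C$ is large then $\mathcal D\subset\Omega$ and $\Phi\le(1-h/2)\kappa k/K$ on $\mathcal D$. Lemma \ref{geom}(iii) now gives
\begin{equation}\label{ylow}
|y|\ge\max(l/K,\,h/2)\quad\text{on }\mathcal D.
\end{equation}
On $\partial\mathcal D$ we have $\Phi\ge\rho$. The length of $\partial\mathcal D$, and the reciprocals of its distances from $0$ and $z_0$, are at most a fixed power of $K$.

Put $\eps=z/x$ with $z\in\mathcal D$. If $\mu=\nu=0$, then $Y=y(z)$ and $|U|\le CKe^{-x\Re g(z)}$. In the other case $z$ stays in a fixed compact subset of $\Omega$, and
\[
\eps\tilde x=z+\frac{z^2}x\Big(\mu(\eps)+\frac{\nu(\eps)}x\Big).
\]
It follows that
\begin{equation}\label{Uapprox}
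Y=y(z)\{1+O(1/x)\},\qquad U=e^{-xg(z)}y(z)^{a-1}e^{-\mu(0)zy'(z)}\{1+O(1/x)\}.
\end{equation}
In both cases $|U|\le1$, because $\Re g\ge c$.

Replace $B_l$ by $B_l^\circ=B_l-\mathbf 1_{\{l=0\}}$, which does not change $W_l$. Cauchy's formula gives
\begin{equation}\label{cauchy}
L^k\Rem_kB_l=\frac1{2\pi i}\oint_{\partial\mathcal D}B_l^\circ(x,z/x)\Big(\frac xz\Big)^k\frac{dz}{z-z_0}+L^kB_l^\circ(x,1/L)\mathbf 1_{\{z_0\notin\mathcal D\}}.
\end{equation}
The coefficient $[\eps^k]B_l$ is the same integral with $z_0$ replaced by $0$. By \eqref{Fb}, \eqref{supx} and \eqref{ylow}, both integrals are at most
\begin{equation}\label{intbound}
K^C\,l!\Big(\frac Kl\Big)^l\Big(\frac k{er\rho}\Big)^k\le K^C(1-h)^{-K}K!\,(r\kappa)^{-k},
\end{equation}
where $(K/l)^l=1$ for $l=0$. When $(\mu,\nu)\ne(0,0)$, there is an additional factor $e^{O(\sqrt L)}$ from \eqref{Uapprox}.

If $z_0\notin\mathcal D$, then $y(z_0)-1=\Phi(z_0)\ge\rho$. At $\eps=1/L$, monotonicity in $x$ gives $Y\ge\max\{1,\,1+\rho-O(1/L)\}$, and so $U\le\min\{1,Ce^{-L\rho}\}$. The last term of \eqref{cauchy} is thus at most
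\begin{equation}\label{outside}
Cl!\,L^ke^{-rL\rho}\le Cl!\Big(\frac k{er\rho}\Big)^k,
\end{equation}
which is also bounded by \eqref{intbound}. Since $h$ is either $1/K$ or arbitrarily small, we have $W_l\le\Theta K!(r\kappa)^{-k}$ throughout this range of $x$. Summing over $l$ in \eqref{decomp} finishes the proof.
\end{proof}

\begin{lemma}\label{sharp}
Suppose that $r\kappa<1$, and put $m_K=K^{-1/2}(K/(e\gamma))^K$. Uniformly under \eqref{range},
\[
\sup_x|A_K(x)|\asymp m_K,\qquad L^K\sup_x|H(x)-S_K(x)|\asymp m_K.
\]
\end{lemma}

\begin{proof}
We treat the remainder. The proof for $A_K$ is the same, with $z_0=0$. Here $\gamma=r\kappa<1$ and $m_K\asymp(K-1)!\,\gamma^{-K}$. By Lemma \ref{upper}, the range $x\le\sqrt L$ contributes $o(m_K)$, so let $x\ge\sqrt L$.

Fix two values $\rho>\kappa$ allowed by Lemma \ref{geom}(ii). The two curves $\partial D_\rho$ cross the positive axis at different points. So one of them is at distance at least $c$ from $z_0=x/L$, and we use \eqref{cauchy} with that domain. The estimates \eqref{Uapprox} hold on its closure, and on its boundary
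\begin{equation}\label{quad}
\Phi(z)\ge\kappa+c\min(|z-z_*|,|z-\bar z_*|)^2.
\end{equation}
By \eqref{Fb}, \eqref{supx} and \eqref{outside},
\[
W_l\le C^{l+1}l!\Big(\frac k{e\gamma}\Big)^k\le C\Big(\frac K{e\gamma}\Big)^K\Big(\frac CK\Big)^ll!.
\]
For a small fixed $\delta_1>0$, the sum of these bounds over $1\le l\le\delta_1K$ is $O(m_K/\sqrt K)$. The sum of $W_l$ over $l>\delta_1K$ is $o(m_K)$ by \eqref{Wl}. For $l=0$, the term \eqref{outside} is $o(m_K)$ because $\rho>\kappa$. Since $Q(U)-1=-U^r\{1+O(U)\}/r!$, we arrive at
\begin{equation}\label{main}
L^K(H-S_K)=-\frac1{2\pi i\,r!}\oint_{\partial D_\rho}\Big(\frac xz\Big)^Ke^{-rxg(z)}\Psi(z)\{1+O(1/x)\}\frac{dz}{z-z_0}+o(m_K).
\end{equation}
Here $\Psi=(y^{a-1}e^{-\mu(0)zy'})^r$ is analytic and has no zeros. By \eqref{supx} and \eqref{quad}, the integral of the absolute value is $O(m_K)$, uniformly in $x$. This proves the upper bound, and allows us to drop the term $O(1/x)$.

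For the lower bound, put $g_*=\Re g(z_*)$ and take
\[
x=\frac K{rg_*}+u,\qquad 0\le u\le\frac{2\pi}{r|\Im g(z_*)|}.
\]
Near $z_*$, let $Z(z)=g(z)/g_*+\log z$. Then
\[
\Big(\frac xz\Big)^Ke^{-rxg(z)}=\Big(\frac K{rg_*}\Big)^Ke^{-KZ(z)}e^{ru(g_*-g(z))}\{1+o(1)\}.
\]
By \eqref{saddle}, $Z'(z_*)=0$. With $t=\Re g(z)/g_*$, we have along the contour near $z_*$
\[
\Re\{Z(z)-Z(z_*)\}=\log(\Phi(z)/\kappa)+(t-1-\log t)\ge c|z-z_*|^2.
\]
Laplace's method therefore applies on the straight segment through $z_*$. As $rg_*|z_*|=\gamma$, this segment contributes
\[
m_K\{\xi e^{-iru\Im g(z_*)}+o(1)\}
\]
to \eqref{main}, where $\xi$ does not depend on $u$. We have $|\xi|\asymp1$, because $\Psi(z_*)\ne0$ and $z_0$ is real and bounded. The segment through $\bar z_*$ contributes the conjugate, and the rest of the contour is exponentially smaller by \eqref{quad}. Choosing $u$ to make $\xi e^{-iru\Im g(z_*)}$ positive gives the lower bound.
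\end{proof}

Put $K_0=\lfloor\gamma L\rfloor$. Lemmas \ref{poisson} and \ref{upper}, with Stirling's formula, give
\begin{equation}\label{K0}
\Delta_n(K_0)\le C\Theta\sqrt L\,e^{-\gamma L}+O(1/n)\le e^{-\gamma L+o(L)}.
\end{equation}
The last lemma deals with truncations outside the range \eqref{range}.

\begin{lemma}\label{far}
Let $\|\cdot\|$ denote either the supremum norm or the absolute value at $x=0$. Suppose that $\|A_k\|\asymp k!\,k^{-b}\gamma^{-k}$ for some $b>0$. Then there are $0<\delta<\gamma<M$ and $\gamma'<\gamma$ such that $\Delta_n(K)\ge e^{-\gamma'L}$ for all large $n$ and all $K\notin[\delta L,ML]$.
\end{lemma}

\begin{proof}
Put $t_k=\|A_k\|L^{-k}$, and suppose that the assumed estimate holds for $k\ge k_0$. By \eqref{K0}, it suffices to bound $\|S_K-S_{K_0}\|$ from below.

If $k_0\le K\le\delta L$ and $K<k\le K_0$, then
\[
\frac{t_k}{t_K}\le C\prod_{j=K+1}^k\frac j{\gamma L}\le C(2\delta/\gamma)^{\min(k-K,\lfloor\delta L\rfloor)}.
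\]
For small $\delta$ and large $L$, these ratios sum to at most $1/2$. Hence
\[
\|S_K-S_{K_0}\|\ge t_K/2\ge c\,t_{\lfloor\delta L\rfloor}=\exp\{-\delta L\log(e\gamma/\delta)+o(L)\},
\]
and $\delta\log(e\gamma/\delta)<\gamma$. If $K<k_0$, the first nonzero $t_k$ with $k\ge K$ dominates, and it is a constant times a fixed power of $1/L$.

If $K\ge ML$ and $K_0\le k<K-1$, then
\[
\frac{t_k}{t_{K-1}}\le C\prod_{j=k+1}^{K-1}\Big(\frac j{j-1}\Big)^b\frac{\gamma L}j.
\]
Every factor is at most $2$, and those with $j\ge K/2$ are at most $4/M$. For large $M$ the ratios again sum to at most $1/2$. Thus $\|S_K-S_{K_0}\|\ge t_{K-1}/2\ge1$.
\end{proof}

We record one more consequence of Lemma \ref{comp}. For fixed $x$, the function $J$ in \eqref{TJ} is analytic at $0$, so $|\Rem_mJ|\le C^{m+1}\eps^m$ for small $\eps>0$. Taking $V=T$ and $\phi=Q$, we obtain, uniformly in $m\ge1$ and small $\eps>0$,
\begin{equation}\label{point}
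\Rem_mH(x,\eps)=Q'(e^{-x})\Rem_mE(\eps)+O(\omega_m\eps^m/m).
\end{equation}
Dividing by $\eps^m$ and letting $\eps\to0$ gives
\begin{equation}\label{late}
A_m(x)=Q'(e^{-x})e_m+O(\omega_m/m).
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}
(i). Here $\gamma=1$, and the upper bounds follow from \eqref{K0} and \eqref{L}.

For the lower bound, suppose first that $a$ is not an integer. By \eqref{em} and \eqref{late}, Lemma \ref{far} applies at $x=0$ with $b=a$. We may therefore assume \eqref{range}. Restricting the positive integrand in \eqref{Erem} to $t\le1/K$ and $s\le2K$ shows that $|\Rem_KE(1/L)|\ge c\,\omega_KL^{-K}$. So \eqref{binom} and \eqref{point} give, for fixed $x$,
\[
\frac{P_n(x)-S_K(x)}{Q'(e^{-x})}=\Rem_KE(1/L)+\frac{e^{-x}(e^{-x}-r+1)}{2n}+o\Big(|\Rem_KE(1/L)|+\frac1n\Big).
\]
The coefficient of $1/n$ takes different values at $e^{-x}=r$ and $e^{-x}=r+1$, whereas the first term does not depend on $x$. It follows that $\Delta_n(K)\ge c(|\Rem_KE(1/L)|+1/n)$.

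Now suppose that $a$ is an integer and $\beta\ne1$. Then $E$ is a polynomial and $H(x,\cdot)$ is analytic at $0$. If $K\ge2L/\log L$, then at the point $e^{-x}=r$ we have $|H-S_K|\le(C/L)^K=o(1/n)$. So \eqref{binom} gives $\Delta_n(K)\ge c/n$.

If $K<2L/\log L$, consider $x\in I=[L/(4r),L/(2r)]$. Let $p_j(x)$ be the $K$-term Taylor sum of $(e^xT)^j$, evaluated at $\eps=1/L$. It is a polynomial in $x$ of degree at most $2K$. On $|\eps|=K/L^2$ we have $|e^xT|\le e^{CK}$. Hence $|p_j|\le Ke^{CjK}(L/K)^K$ on $I$, and expanding $Q$ at $0$ gives
\[
1-S_K(x)=e^{-rx}p_r(x)/r!+O(e^{-(r+1)x+o(L)}),\qquad |p_r(x)|\le e^{o(L)}.
\]
Now $p_r(0)\to1$, and the extremal property of Chebyshev polynomials gives $|p_r(0)|\le6^{2K}\max_I|p_r|$. So there is an $x\in I$ with $|1-S_K(x)|=e^{-rx+o(L)}$. On the other hand,
\[
1-H(x)=e^{-rxg(x/L)+o(L)}.
\]
Since $y$ is strictly convex or strictly concave, $|g(x/L)-1|\ge c$ on $I$. The two quantities thus have different exponential orders, and $|H(x)-S_K(x)|\ge e^{-L/2+o(L)}$. By Lemma \ref{poisson}, we again have $\Delta_n(K)\ge c/n$.

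(ii). The estimate for $A_k$ follows from Lemma \ref{sharp} with $L=K=k$. Under \eqref{range}, Lemmas \ref{poisson} and \ref{sharp} give
\[
\Delta_n(K)\asymp K^{-1/2}\Big(\frac K{e\gamma L}\Big)^K,
\]
since the right side is at least $cL^{-1/2}e^{-\gamma L}$, which dominates $1/n$. This lower order is attained at $K=K_0$. Lemma \ref{far}, with the supremum norm and $b=1$, shows that no $K$ outside \eqref{range} does better. Finally, by \eqref{L},
\[
L^{-1/2}e^{-\gamma L}\asymp n^{-\gamma}(\log n)^{\gamma(1-a)-1/2}.
\]
This proves the theorem. \qed

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}
(i). Combine \eqref{em} and \eqref{late} with $Q'(e^{-x})=-\Lambda(x)e^{-(r-1)x}/(r-1)!$.

(ii). We use Nevanlinna's theorem in the form given by Sokal (1980). Suppose that $V$ is analytic in the disc $\Re(1/\eps)>L_0>0$, and that $|\Rem_mV|\le C^{m+1}m!|\eps|^m$ there for all $m$. Then $\sum V_mt^m/m!$ converges near $0$ and continues analytically along the positive axis. Its integral against $\eps^{-1}e^{-t/\eps}$ over $t>0$ equals $V(\eps)$ throughout the disc.

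If $c_nx+d_n>0$, choose $L_0$ with $\max(0,-\beta x)<L_0<L$. For $\eps$ in the corresponding disc and $t$ between $0$ and $x$, the number $1+\beta\eps t=(\eps^{-1}+\beta t)/\eps^{-1}$ is a ratio of two numbers with positive real parts. Hence $J$ is analytic in a neighbourhood of the closed disc, including the boundary point $0$. It follows that $|\Rem_mJ|\le C^{m+1}|\eps|^m$ on the disc.

By \eqref{TJ} and \eqref{Erem}, $T$ is bounded there and satisfies the hypothesis of Lemma \ref{comp}. Taking $\phi=Q$ shows that Nevanlinna's theorem applies to $H(x,\cdot)$. Therefore
\[
L\int_0^\infty e^{-Lt}\mathcal B_x(t)\,dt=H(x),
\]
and the uniform bound in Lemma \ref{poisson} finishes the proof. \qed

\end{document}
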